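# Sharp Conditions for Convergence and Finite Length of a Neural Network for Sparse Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Minimizing a nonsmooth convex loss plus an ℓ₀ penalty over a box is a basic model in sparse learning. Li, Qin and Bian proposed a projected neural network for it, driven by a vanishing smoothing parameter μ(t), and proved that the accumulation points of its solutions are critical points of the capped-ℓ₁ relaxation. In this paper, we determine when the solutions themselves converge. They converge for all losses and smoothing functions if and only if μ is integrable, and the relaxed objective then converges at the rate o(1/t). They have finite length, with a bound uniform in the initial point, if √(μ(t)/t) is integrable, and for convex μ this condition is also necessary. No Kurdyka–Łojasiewicz inequality is assumed, and limits at the nonconvex kinks of the relaxation are allowed. For jointly convex smoothing functions, convergence extends to μ(t) = 1/(t+1). Whenever tμ(t) is unbounded, it can fail even for a differentiable loss that is not smoothed at all. For the standard smoothings of the ℓ₁ and hinge losses, it holds for every μ.**

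***Index Terms*—sparse optimization, projected neural network, smoothing method, trajectory convergence, finite length.**

## I. Introduction

Feature selection and sparse regression look for a vector that fits the data and has few nonzero elements. A standard formulation is

$$\min_{x\in\mathcal X}\ f(x):=l(x)+\lambda\|x\|_0, \tag{1}$$

where $\lambda>0$, $\|x\|_0$ counts the nonzero elements of $x$, the loss $l:\mathbb R^n\to\mathbb R$ is convex, and $\mathcal X=\{x:b\le x\le u\}$ with $b\le\mathbf 0\le u$. As in the proofs of [1], the box $\mathcal X$ is bounded.

Li, Qin and Bian [1] solve (1) by a projected neural network, in which both the loss and a capped-ℓ₁ relaxation of the penalty are smoothed with a parameter $\mu(t)\downarrow0$. Their main result [1, Theorem 4.2] says that all accumulation points of a solution are critical points of the relaxation and have the same support. The journal version [2] also establishes the criticality of accumulation points. For smooth losses, Li and Bian [3] studied a related network, and obtained convergence under strict convexity and a nondegeneracy condition, or after switching to a second network. In discrete time, Bian and Chen [4] gave a different method, whose iterates converge to a lifted stationary point with objective rate $o(k^{-\tau})$, $\tau<1/2$.

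More is known for convex problems. Nonautonomous subgradient flows are studied in [5] and smoothing gradient flows in [6]. Qu and Bian [7] proved convergence of an inertial smoothing system under the sufficient condition $\int t\mu(t)\,dt<\infty$. Finite length is usually derived from a Łojasiewicz inequality [8] or from self-contractedness [9], [10]. Neither is available here. A convex loss can violate the Kurdyka–Łojasiewicz inequality [11], and the network of [1] is nonconvex and nonautonomous.

The contributions of this paper concern the unmodified network of [1]. First, we prove convergence of the whole solution, with a rate, under each of three conditions (Theorem 4.1). Second, we bound the length of the solution in terms of $\int_0^\infty\sqrt{\mu(t)/t}\,dt$ (Theorem 4.2). A solution may pass between different pieces of the penalty infinitely often, and we handle this by an inequality on convex hulls that holds for arbitrary finite sequences. Third, we show that the conditions on $\mu$ are sharp (Theorem 4.3). In particular, the convergence question is settled for every choice of $\mu$ suggested in [1].

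Section II collects preliminary results, and Section III recalls the network. Section IV states the results, Section V gives examples, and Section VI concludes. The proofs of the results in Section IV are in Section VII.

**Notation:** $\|\cdot\|$ is the Euclidean norm and $\mathbb B$ is the closed unit ball. We write conv, diam and dist for convex hull, diameter and distance, and $|I|$ for the length of an interval $I$. The Clarke subdifferential is $\partial$, and $N_{\mathcal X}$ is the outward normal cone to $\mathcal X$.

## II. Preliminary Results

### A. Definitions and properties

The projection onto a nonempty closed convex set $\Omega$ satisfies

$$\langle z-P_\Omega(z),\,y-P_\Omega(z)\rangle\le0,\qquad \forall z\in\mathbb R^n,\ y\in\Omega. \tag{2}$$

By John's theorem [12], a convex body in $\mathbb R^j$ contains an ellipsoid whose dilation by the factor $j$ about its center contains the body. Hence a compact convex set of width at least $r$ in every direction contains a ball of radius $r/(2j)$.

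### B. Continuous relaxation of (1)

Let $L_l$ be a Lipschitz constant of $l$ on $\mathcal X$, and fix $0<\nu<\lambda/L_l$. With $q(s)=\min\{|s|/\nu,1\}$ and $p(x)=\sum_iq(x_i)$, the relaxation used in [1], [4] is

$$\min_{x\in\mathcal X}\ f_r(x):=l(x)+\lambda p(x). \tag{3}$$

**Definition 2.1:** A point $x^*\in\mathcal X$ is a *critical point* of (3) if $\mathbf 0\in\partial l(x^*)+\lambda\partial p(x^*)+N_{\mathcal X}(x^*)$.

## III. The Neural Network

### A. Smoothing approximations

**Definition 3.1:** We call $\tilde l:\mathbb R^n\times(0,1]\to\mathbb R$ a *smoothing function* of $l$ if, for some $\kappa>0$,

(i) $\tilde l(\cdot,\mu)$ is convex and differentiable on $\mathcal X$, and $\nabla_x\tilde l$ is continuous on $\mathcal X\times(0,1]$;

(ii) for $x\in\mathcal X$, $\tilde l(x,\cdot)$ is differentiable, $|\nabla_\mu\tilde l(x,\mu)|\le\kappa$, and $\tilde l(x,\mu)\to l(x)$ as $\mu\downarrow0$.

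The analysis in [1] uses these properties and, in addition, gradient consistency: limits of $\nabla_x\tilde l(z,\mu)$ as $z\to x$, $\mu\downarrow0$ lie in $\partial l(x)$. Our proofs do not need gradient consistency, but all our counterexamples satisfy it.

In [1], $|s|$ and $\max\{s,0\}$ are smoothed by

$$\psi(s,\mu)=\max_{|\xi|\le1}\Big\{\xi s+\frac\mu2(1-\xi^2)\Big\}\qquad\text{and}\qquad\frac{s+\psi(s,\mu)}2. \tag{4}$$

We say that $\tilde l$ is of *piecewise linear type* if it is a finite sum $\sum_j\psi_j(A_jx-\beta_j,\mu)$, where the $A_j$ are row vectors, $\beta_j\in\mathbb R$, and each $\psi_j$ is one of the functions in (4). We say that $\tilde l$ is *jointly convex* if it is convex on $\mathcal X\times(0,1]$. Jointly convex examples include the piecewise linear type, and $\tilde l=l$ for a differentiable loss.

For $a>0$ and $a\mu<\nu$, the smoothing of $q$ constructed in [1] can be written as

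$$\theta(s,\mu)=\begin{cases}\psi(s,a\mu)/\nu & \text{if } |s|\le\nu,\\[2pt] 1+\dfrac{|s|-\nu}{\nu}-\dfrac{(|s|-\nu)^2}{2\nu\mu} & \text{if }\nu\le|s|\le\nu+\mu,\\[6pt] 1+\mu/(2\nu) & \text{if }|s|\ge\nu+\mu.\end{cases} \tag{5}$$

It is continuously differentiable, with $|\theta_s'|\le1/\nu$, $\theta'_\mu\ge0$ and $0\le\theta(s,\mu)-q(s)\le(1+a)\mu/\nu$. Set

$$F(x,\mu)=\tilde l(x,\mu)+\lambda\sum_{i=1}^n\theta(x_i,\mu)+\kappa\mu,\qquad c=2\kappa+\frac{\lambda n(1+a)}\nu .$$

Then, for $x\in\mathcal X$,

$$\nabla_\mu F(x,\mu)\ge0,\qquad f_r(x)\le F(x,\mu)\le f_r(x)+c\mu. \tag{6}$$

### B. Neural network model

A *schedule* is a nonincreasing $C^1$ function $\mu:[0,\infty)\to(0,1]$ tending to $0$. We write $\mu_0=\mu(0)$ and assume $a\mu_0<\nu$. The network of [1] is

$$\dot x(t)=-x(t)+P_{\mathcal X}\big[x(t)-\nabla_xF(x(t),\mu(t))\big],\qquad x(0)=x_0\in\mathcal X. \tag{7}$$

It has a solution on $[0,\infty)$, and every solution stays in $\mathcal X$ [1, Theorem 4.1]. Our results apply to every solution, so uniqueness is not needed.

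## IV. Convergence Analysis of Network (7)

Along a solution of (7), define

$$E(t)=F(x(t),\mu(t)),\qquad d(t)=-\langle\nabla_xF(x(t),\mu(t)),\dot x(t)\rangle .$$

Item (i) below is essentially the energy estimate of [1].

**Proposition 4.1:**

(i) $E$ is locally Lipschitz, and $\dot E=-d+\dot\mu\nabla_\mu F\le-d\le-\|\dot x\|^2$. Hence $E(\infty)=\lim_{t\to\infty}E(t)$ is finite, $\int_0^\infty d(t)\,dt<\infty$, and $f_r=E(\infty)$ at every accumulation point of $x(t)$.

(ii) For all $y\in\mathcal X$, $\ \langle\dot x,y-x\rangle\ge\langle\nabla_xF(x,\mu),x-y\rangle-d$.

We replace convexity of $F$ by a piecewise property. A *cell* is a subset of $\mathcal X\times[0,\mu_0]$ obtained by imposing, for each $i$, one of the five conditions

$$|x_i|\le\nu,\qquad \nu\le\pm x_i\le\nu+\mu,\qquad \pm x_i\ge\nu+\mu .$$

The $5^n$ cells are closed and cover $\mathcal X\times[0,\mu_0]$.

**Proposition 4.2:** Let $(x,\mu)$ and $(y,\mu')$ lie in a common cell, with $\mu>0$ and $\mu'\le\mu$. Then

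$$\langle\nabla_xF(x,\mu),x-y\rangle\ge F(x,\mu)-f_r(y)-2c\mu. \tag{8}$$

If moreover $\tilde l$ is jointly convex and $\mu'=0$, then

$$\langle\nabla_xF(x,\mu),x-y\rangle\ge F(x,\mu)-f_r(y)-\mu\nabla_\mu F(x,\mu). \tag{9}$$

The next inequality is the geometric tool for the length estimate. Its first coefficient is arbitrarily small, so it can be applied to the visits to each cell separately and then summed over the cells.

**Proposition 4.3:** For every $\eta>0$ there is a constant $C(n,\eta)$ such that all $y_0,\dots,y_N\in\mathbb R^n$ satisfy

$$\sum_{k=1}^N\operatorname{dist}\big(y_k,\operatorname{conv}\{y_0,\dots,y_{k-1}\}\big)\le\eta\sum_{k=1}^N\|y_k-y_{k-1}\|+C(n,\eta)\operatorname{diam}\{y_0,\dots,y_N\}. \tag{10}$$

We can now state the main results.

**Theorem 4.1:** Suppose that one of the following holds:

(a) $\int_0^\infty\mu(t)\,dt<\infty$;

(b) $\tilde l$ is jointly convex and $1/\mu(t)$ is a convex function of $t$;

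(c) $\tilde l$ is of piecewise linear type.

Then every solution of (7) converges to a critical point $x^*$ of (3). Each nonzero element of $x^*$ satisfies $|x_i^*|\ge\nu$, and if equality never occurs, $x^*$ is a local minimizer of (1). Moreover,

$$|f_r(x(t))-f(x^*)|\le2c\,\mu(t/2)+o(1/t). \tag{11}$$

The right-hand side is $o(1/t)$ in case (a) and $O(1/t)$ in case (b).

**Theorem 4.2:** There is a constant $C_n$, depending only on $n$, such that every solution of (7) satisfies

$$\int_0^\infty\|\dot x(t)\|\,dt\le C_n\left(\operatorname{diam}\mathcal X+\sqrt{E(0)-\min_{\mathcal X}f_r}+\sqrt c\int_0^\infty\sqrt{\frac{\mu(t)}t}\,dt\right). \tag{12}$$

**Theorem 4.3:** Let $\mu$ be a schedule.

(i) If $\int_0^\infty\mu(t)\,dt=\infty$, there is an instance of (7) with $n=1$ and a nonconvergent solution.

(ii) If $t\mu(t)$ is unbounded, there is an instance with $n=2$, a convex $C^1$ loss, $\tilde l=l$, and a nonconvergent solution.

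(iii) If $\mu$ is convex and $\int_0^\infty\sqrt{\mu(t)/t}\,dt=\infty$, there is an instance with $n=1$ and a convergent solution of infinite length.

Together, these theorems give two exact criteria.

**Corollary 4.1:** A schedule makes all solutions of all instances of (7) converge if and only if $\int_0^\infty\mu(t)\,dt<\infty$. A convex schedule gives all of them finite length if and only if $\int_0^\infty\sqrt{\mu(t)/t}\,dt<\infty$.

## V. Examples

Here and in the proof of Theorem 4.3 we take

$$\mathcal X=[-10,10]^n,\qquad a=1,\qquad\nu=2,\qquad\lambda=8,\qquad L_l=3. \tag{13}$$

These values satisfy all the parameter conditions of [1].

**Example 5.1:** Table I applies our results to the two families of schedules suggested in [1]. Its last column covers the ℓ₁ regression experiment of [1], where $\mu(t)$ is proportional to $(t+1)^{-1/2}$.

TABLE I. Behavior of the solutions of (7)

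| $\mu(t)$ | general $\tilde l$ | jointly convex $\tilde l$ | piecewise linear type |
|---|---|---|---|
| $\exp(-\sigma t)$, $\sigma>0$ | finite length | finite length | finite length |
| $(t+1)^{-\sigma}$, $\sigma>1$ | finite length | finite length | finite length |
| $(t+1)^{-1}$ | can fail to converge | converge | converge |
| $(t+1)^{-\sigma}$, $0<\sigma<1$ | can fail to converge | can fail to converge | converge |

The two criteria in Corollary 4.1 are different. For $\mu(t)=(t+3)^{-1}(\ln(t+3))^{-r}$ with $r>0$, convergence is guaranteed exactly when $r>1$, and finite length exactly when $r>2$.

**Example 5.2:** The exponent in the rate $o(1/t)$ cannot be increased. Take $\tilde l=l=|x-5|^r/(15^{r-1}r)$ with $r>2$, and $x_0=6$. The solution satisfies $\dot x=-15^{1-r}(x-5)^{r-1}$. Hence $f_r(x(t))-f(5)$ has exact order $t^{-r/(r-2)}$, and $r/(r-2)\to1$ as $r\to\infty$.

**Example 5.3:** The case $|x_i^*|=\nu$ cannot be discarded, even for almost all initial points. Take

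$$l(x)=|x-2|-2x,\qquad\tilde l(x,\mu)=\psi(x-2-\mu/2,\ \mu/8)-2x,$$

and any schedule with $|\dot\mu|\le1/2$. Then $\dot x=1/2$ at $x=2+3\mu/8$, and $\dot x=-1/2$ at $x=2+5\mu/8$. These two points move with speed less than $1/2$, so a solution starting between them stays between them. Thus a whole interval of initial points leads to $x^*=2$, which is not a local minimizer of (1).

## VI. Conclusions

We strengthened the subsequential theorem of [1] to convergence of the whole solution, with a rate and a length bound. We also found exactly which schedules guarantee convergence, and which convex schedules guarantee finite length. Two questions about irregular schedules remain open: the exact length criterion for nonconvex $\mu$, and whether $\mu(t)=O(1/t)$ can replace the convexity of $1/\mu$ in Theorem 4.1(b).

## VII. Appendix

### A. Proof of Proposition 4.1

Write $g=\nabla_xF(x,\mu)$. Since $P_{\mathcal X}(x-g)=x+\dot x$, (2) gives $\langle g+\dot x,x+\dot x-y\rangle\le0$, that is,

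$$\langle\dot x,y-x\rangle\ge\langle g,x-y\rangle-d+\|\dot x\|^2 .$$

This proves (ii), and the choice $y=x$ gives $d\ge\|\dot x\|^2$. Since $\nabla_xF$ is continuous and $\nabla_\mu F$ exists and is bounded, $E$ is locally Lipschitz and the chain rule applies. Item (i) now follows from (6) and $\dot\mu\le0$. ∎

### B. Proof of Proposition 4.2

Put $s=x_i$ and $s'=y_i$. We claim that

$$\theta_s'(s,\mu)(s-s')\ge q(s)-q(s')-(1+a)\mu/\nu. \tag{14}$$

If $|s|,|s'|\le\nu$, this follows from the convexity of $\theta(\cdot,\mu)$ on $[-\nu,\nu]$ and the bounds on $\theta-q$. In the other four cases $q(s)=q(s')=1$, and either $|s-s'|\le\mu$ or $\theta'_s(s,\mu)=0$. So (14) holds.

By convexity, $\langle\nabla_x\tilde l(x,\mu),x-y\rangle\ge l(x)-l(y)-2\kappa\mu$. Adding these inequalities gives $\langle\nabla_xF,x-y\rangle\ge f_r(x)-f_r(y)-c\mu$, and (6) yields (8).

Now let $\mu'=0$. Then

$$\theta'_s(s,\mu)(s-s')+\mu\theta'_\mu(s,\mu)\ge\theta(s,\mu)-q(s').$$

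For $|s|,|s'|\le\nu$, this follows from the joint convexity of $\psi$. For the conditions $\nu\le\pm s\le\nu+\mu$, we have $s'=\pm\nu$, and $\theta-1$ is homogeneous of degree one in $(s-s',\mu)$. Euler's identity then gives equality. For the conditions $\pm s\ge\nu+\mu$, both sides equal $\mu/(2\nu)$.

The corresponding inequality for a jointly convex $\tilde l$ is its gradient inequality between $(x,\mu)$ and $(y,\mu'')$, in the limit $\mu''\downarrow0$. The term $\kappa\mu$ gives equality. Summing proves (9). ∎

### C. Proof of Proposition 4.3

The idea of controlling a curve through its convex hulls comes from [9], [10]. We combine it with a dyadic stopping-time argument, a standard device in quantitative rectifiability [13].

Let $\gamma:[0,\Lambda]\to\mathbb R^n$ be the polygon through $y_0,\dots,y_N$, parametrized by arc length. We may assume $\Lambda>0$. For $w\in\mathbb B$ put

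$$h_t(w)=\max_{s\le t}\langle w,\gamma(s)\rangle,\qquad g_t(w)=h_t(w)-\langle w,\gamma(t)\rangle\ge0 .$$

Both functions are convex and positively homogeneous in $w$. Both are 1-Lipschitz in $t$; for $g_t$ this follows from $g_t(w)=\max_{s\le t}\langle w,\gamma(s)-\gamma(t)\rangle$.

For $I=[\alpha,\beta]$ define

$$\Delta(I)=\max_{w\in\mathbb B}\big(h_\beta(w)-h_\alpha(w)\big),\qquad \mathcal N(I)=\{w\in\mathbb B: g_t(w)\le2|I|\ \ \forall t\in I\}.$$

Let $W(I)$ be the supremum of $\sum_J\Delta(J)$ over finite partitions of $I$ into intervals. This is the length of the 1-Lipschitz curve $t\mapsto h_t$ in the supremum norm. Hence $W(I)\le|I|$, and $W(I)$ is the limit of the sums over the dyadic partitions of $I$. The left-hand side of (10) is at most $W([0,\Lambda])$.

The set $\mathcal N(I)$ is compact and convex, and contains $\mathbf 0$. By the Lipschitz property of $g_t$, it contains every $w\in\mathbb B$ with $g_t(w)=0$ for some $t\in I$. For the same reason, $\mathcal N(J)\subseteq\mathcal N(I)$ whenever $J\subseteq I$.

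Call $I$ *$(j,\delta)$-flat* if $\Delta(I)\le\delta|I|$ and $\mathcal N(I)\subseteq Y+\delta\mathbb B$ for some subspace $Y$ of dimension at most $j$.

**Claim.** For $0\le j\le n$ and $\eta>0$, there is $\delta=\delta(n,j,\eta)>0$ such that $W(I)\le\eta|I|$ for every $(j,\delta)$-flat interval $I$.

The claim implies (10). Take $j=n$, and let $D$ be the diameter in (10). If $D\le\delta\Lambda$, then $[0,\Lambda]$ is $(n,\delta)$-flat, so $W([0,\Lambda])\le\eta\Lambda$. Otherwise $W([0,\Lambda])\le\Lambda<D/\delta$.

We prove the claim by induction on $j$. If $\Delta(J)>0$ for $J=[\alpha_J,\beta_J]$, there are a unit vector $w_J$ and a time $t_J\in J$ with

$$\langle w_J,\gamma(t_J)\rangle-h_{\alpha_J}(w_J)=\Delta(J),\qquad g_{t_J}(w_J)=0. \tag{15}$$

In particular, $w_J\in\mathcal N(J)$. So a $(0,1/2)$-flat interval has $\Delta=0$, and hence $W=0$, because $h_t$ is nondecreasing in $t$.

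Let $j\ge1$ and $\tau=\min\{\delta(n,j-1,\eta/2),\ \eta/2,\ 1\}$. Let $I=[\alpha,\beta]$ be $(j,\delta)$-flat with subspace $Y$, where $\delta\le\tau/2$ is fixed below. Call $J\subseteq I$ *thin* if $\mathcal N(J)$ lies within distance $\tau$ of a subspace of dimension at most $j-1$. If $I$ is thin, the induction hypothesis applies. So assume that it is not, which forces $\dim Y=j$.

*Step 1: stopping intervals.* Fix $m\ge1$. Bisect $I$ repeatedly, stopping at an interval when it is thin or has depth $m$. The stopping intervals partition $I$, and the parent $\hat J$ of a stopping interval $J$ is not thin. Call a stopping interval *active* if $\Delta(J)>\tau|J|$.

Consider the sum of $\Delta$ over the dyadic partition of depth $m$. An inactive $J$ contributes at most $\eta|J|/2$ to it. This follows from the induction hypothesis if $J$ is thin, and from $\tau\le\eta/2$ if $J$ has depth $m$. An active $J$ contributes at most $|J|$. Since $m$ is arbitrary, it suffices to prove

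$$\sum_{J\text{ active}}|J|\le\eta|I|/2. \tag{16}$$

*Step 2: an active interval advances in many directions.* Let $J$ be active. The concave function

$$\chi_J(w)=\langle w,\gamma(t_J)\rangle-h_{\alpha_J}(w)$$

exceeds $\tau|J|$ at $w_J$, by (15). On $\mathcal N(\hat J)$ it satisfies $\chi_J\ge-g_{t_J}\ge-4|J|$. Therefore

$$\chi_J\ge\frac\tau2|J|\quad\text{on}\quad U_J:=\Big(1-\frac\tau{10}\Big)w_J+\frac\tau{10}\,\mathcal N(\hat J)\subseteq\mathcal N(I). \tag{17}$$

Let $v\in Y$ be a unit vector. Since $\hat J$ is not thin, some $w\in\mathcal N(\hat J)$ has distance greater than $\tau$ from $Y\cap v^\perp$. As $\operatorname{dist}(w,Y)\le\tau/2$, we get $|\langle w,v\rangle|>\tau/2$. Thus $P_Y\mathcal N(\hat J)$, which contains $\mathbf 0$, has width at least $\tau/2$ in every direction of $Y$. By Section II-A, $P_YU_J$ contains a closed ball of $Y$ of radius $\tau^2/(40n)$.

*Step 3: counting.* Fix a $\tau^2/(40n)$-net of $Y\cap\mathbb B$ with at most $M=M(n,\tau)$ points. Assign each active $J$ to a net point in $P_YU_J$.

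Let $J_1,\dots,J_k$, from left to right, be the intervals assigned to one net point. Choose $w_i\in U_{J_i}$ projecting to that point, and write $t_i=t_{J_i}$. Each $w_i$ is within $\delta$ of the net point, so $\|w_i-w_1\|\le2\delta$. By (17),

$$\tfrac\tau2|J_1|\le\langle w_1,\gamma(t_1)\rangle-h_\alpha(w_1).$$

For $i\ge2$ we have $t_{i-1}\le\alpha_{J_i}$, so (17) gives

$$\tfrac\tau2|J_i|\le\langle w_i,\gamma(t_i)-\gamma(t_{i-1})\rangle\le\langle w_1,\gamma(t_i)-\gamma(t_{i-1})\rangle+2\delta(t_i-t_{i-1}).$$

The sum telescopes:

$$\frac\tau2\sum_{i=1}^k|J_i|\le\langle w_1,\gamma(t_k)\rangle-h_\alpha(w_1)+2\delta|I|\le\Delta(I)+2\delta|I|\le3\delta|I| .$$

Hence the active intervals have total length at most $6M\delta|I|/\tau$. The choice $\delta=\min\{\tau/2,\ \eta\tau/(12M)\}$ gives (16). ∎

### D. Proof of Theorem 4.1

Let $x^*$ be an accumulation point of $x(t)$, and set

$$e(t)=E(t)-E(\infty),\qquad V(t)=\tfrac12\|x(t)-x^*\|^2+e(t).$$

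Functions of this form are classical for the convex gradient projection flow [14].

The cells are closed and finite in number, so a small neighborhood of $(x^*,0)$ meets only cells that contain $(x^*,0)$. Hence there is a ball $U$ centered at $x^*$ such that Proposition 4.2 applies with $(y,\mu')=(x^*,0)$ whenever $t$ is large and $x(t)\in U$. At such times, Proposition 4.1 and (8) give

$$\dot V\le-\langle\nabla_xF(x,\mu),x-x^*\rangle\le-e+2c\mu. \tag{18}$$

We use the following trapping argument. Suppose $t_k\to\infty$, $x(t_k)\to x^*$ and $\epsilon_k\to0$. Suppose also that $V(t)\le V(t_k)+\epsilon_k$ whenever $x([t_k,t])\subseteq U$. Since $V(t_k)\to0$, for large $k$ the solution cannot reach the boundary of $U$ after $t_k$. The bound then holds for all $t\ge t_k$, and so $x(t)\to x^*$.

*Case (a).* By (18), the trapping argument applies with $\epsilon_k=2c\int_{t_k}^\infty\mu(t)\,dt$.

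*Case (b).* The function $\omega=(1/\mu)'=-\dot\mu/\mu^2$ is continuous, nondecreasing and eventually positive. For large $t$, put $\rho=e/\mu$ and $H=\rho/\omega\ge0$. If $H\to\infty$, then $\rho\to\infty$. The right-hand side of (18) is then eventually negative, and we may take $\epsilon_k=0$.

Otherwise, choose $t_k\to\infty$ such that $H(t_k)\to\liminf_{t\to\infty}H(t)<\infty$ and $x(t_k)$ converges. Take its limit as $x^*$. By Proposition 4.1,

$$\dot\rho=-d/\mu-\omega\,(\mu\nabla_\mu F-e).$$

Combining this with (9) and the first inequality of (18), we obtain, while $x(t)\in U$,

$$\dot V\le\mu\nabla_\mu F-e\le-\dot\rho/\omega .$$

Since $\rho\ge0$ and $1/\omega$ is nonincreasing, integration by parts gives $V(t)\le V(t_k)+H(t_k)-H(t)$. The trapping argument applies with $\epsilon_k=H(t_k)-\inf_{t\ge t_k}H(t)$.

*Case (c).* Consider the hyperplanes $\{A_jx=\beta_j\}$ with $A_j\ne\mathbf 0$, and $\{x_i=s\}$ with $s\in\{0,\pm\nu,b_i,u_i\}$. Choose an accumulation point $x^*$ that lies on as few of them as possible. Let $Y$ be the subspace of vectors parallel to all those through $x^*$. Take $\delta>0$ so small that $x^*+2\delta\mathbb B$ meets none of the others. By minimality, every accumulation point in this ball belongs to $x^*+Y$.

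For $\|x-x^*\|\le\delta$ and small $\mu$, each summand of $\nabla_xF$ is either constant or orthogonal to $Y$. So $P_Y\nabla_xF$ equals a constant vector $\zeta$ there. If also $\|\dot x\|<\delta$, the projection in (7) is inactive in each coordinate with $x_i^*\notin\{b_i,u_i\}$. The remaining coordinate directions are orthogonal to $Y$, and hence $P_Y\dot x=-\zeta$.

Let $\delta'=\delta$ if $\zeta=\mathbf 0$, and $\delta'=\min\{\delta,\|\zeta\|\}$ otherwise. Then $\|\dot x\|<\delta'$ is possible only if $\zeta=\mathbf 0$, and in that case it gives $P_Y\dot x=\mathbf 0$. Thus, for large $t$ with $\|x(t)-x^*\|\le\delta$,

$$\|P_Y\dot x\|\le\|\dot x\|^2/\delta'. \tag{19}$$

Suppose $x(t)\not\to x^*$. For a small enough $\delta$, there are intervals $[t_k,t_k']$ with $t_k\to\infty$ and $x(t_k)\to x^*$, on which $\|x(t)-x^*\|\le\delta$, with equality at $t'_k$. An accumulation point $y$ of $x(t'_k)$ satisfies $\|y-x^*\|=\delta$ and $y-x^*\in Y$. But (19) and $\int_0^\infty\|\dot x\|^2dt<\infty$ give $P_Y(y-x^*)=\mathbf 0$, a contradiction.

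*Properties of the limit.* These are due to [1], and we include a short proof. Choose $t_k\to\infty$ such that $d(t_k)\to0$ and the vectors $(\theta'_s(x_i(t_k),\mu(t_k)))_i$ converge to some $\xi$. By (5), $\xi\in\partial p(x^*)$. Since $\dot x(t_k)\to\mathbf 0$, Proposition 4.1(ii) and the convexity of $\tilde l(\cdot,\mu)$ give, in the limit,

$$l(x^*)+\lambda\langle\xi,x^*\rangle\le l(y)+\lambda\langle\xi,y\rangle,\qquad\forall y\in\mathcal X. \tag{20}$$

The optimality condition for (20) shows that $x^*$ is a critical point.

If $0<|x_i^*|<\nu$, let $y$ be $x^*$ with its $i$th element replaced by $0$. Then (20) gives $\lambda/\nu\le L_l$, which is false. So the lower bound holds, and $f_r(x^*)=f(x^*)$. If no $|x_i^*|$ equals $\nu$, then $\xi$ vanishes on the support of $x^*$. By (20), $x^*$ minimizes $l$ among the points of $\mathcal X$ that vanish outside this support. Nearby points with a larger support pay an extra penalty of at least $\lambda$, so $x^*$ is a local minimizer of (1).

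*Rate.* Inequality (18) now holds for all large $t$. Since $e$ and $\mu$ are nonincreasing, integration over $[t/2,t]$ gives

$$e(t)\le2V(t/2)/t+2c\mu(t/2),$$

where $V(t/2)\to0$. By (6), $-c\mu(t)\le f_r(x(t))-f(x^*)\le e(t)$, and (11) follows. Finally, a nonincreasing integrable $\mu$ is $o(1/t)$, and a convex $1/\mu$ tending to infinity grows at least linearly. ∎

### E. Proof of Theorem 4.2

Write $D=\operatorname{diam}\mathcal X$ and $R=\int_0^\infty\sqrt{\mu(t)/t}\,dt$. For each cell visited by $(x(t),\mu(t))$, take the supremum of its visiting times. These suprema cut $[0,\infty)$ into at most $5^n$ intervals. It suffices to bound the length on one of them, say $[\alpha,\beta)$ with $\beta\le\infty$. By construction, any cell visited during $(\alpha,\beta)$ has visiting times with supremum at least $\beta$.

Put $\epsilon_k=2^{-k}(E(\alpha)-E(\beta))$. We may assume $\epsilon_0>0$, since otherwise $x$ is constant on $[\alpha,\beta)$. For $k\ge0$ define the bounded intervals

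$$I_k=\{t\in[\alpha,\beta):\epsilon_k/2<E(t)-E(\beta)\le\epsilon_k\},$$

and set $T_k=|I_k|$ and $r_k=\sqrt{T_k\epsilon_k}$. On the rest of $[\alpha,\beta)$, the solution is constant. We have $\int_{I_k}d(t)\,dt\le\epsilon_k/2$, so the Cauchy–Schwarz inequality gives

$$\int_{I_k}\|\dot x\|\,dt\le r_k. \tag{21}$$

We bound $\sum_kr_k$ by dividing the indices into three groups.

*Group 1: $T_k<8$.* These indices contribute at most $\sum_k\sqrt{8\epsilon_k}\le10\sqrt{\epsilon_0}$.

*Group 2: $\epsilon_k<16c\mu$ at the midpoint of $I_k$.* Since $\mu$ is nonincreasing, the same inequality holds on $[0,T_k/2]$. Also $r_k=\int_0^{T_k/2}\sqrt{\epsilon_k/(2t)}\,dt$. Summing a geometric series, we see that these indices contribute at most

$$\int_0^\infty\frac1{\sqrt{2t}}\sum_{k:\ \epsilon_k<16c\mu(t)}\sqrt{\epsilon_k}\ dt\le10\sqrt c\,R .$$

*Group 3: all other indices.* Choose $t_k$ in the interior of the second half of $I_k$ with $d(t_k)\le\epsilon_k/T_k$. Choose also a cell $\mathcal C_k$ containing $(x(t_k),\mu(t_k))$. Then

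$$d(t_k)\le\epsilon_k/8,\qquad 2c\mu(t_k)\le\epsilon_k/8,\qquad\|\dot x(t_k)\|\le\epsilon_k/r_k .$$

Let

$$Z_k=\{x(s):(x(s),\mu(s))\in\mathcal C_k,\ E(s)\le E(\beta)+\epsilon_k/8\}.$$

This set is nonempty by the choice of $[\alpha,\beta)$. Each time $s$ in its definition exceeds $t_k$, so $\mu(s)\le\mu(t_k)$. Proposition 4.1(ii), (8) and (6) give

$$\langle\dot x(t_k),x(s)-x(t_k)\rangle\ge E(t_k)-E(s)-2c\mu(t_k)-d(t_k)\ge\epsilon_k/8 .$$

This inequality extends to convex combinations of the points $x(s)$. Therefore

$$r_k\le8\operatorname{dist}\big(x(t_k),\operatorname{conv}Z_k\big)\le8D. \tag{22}$$

Fix $N$ and put $S_N=\sum_{k\le N}r_k<\infty$. Split the indices $k\le N$ of Group 3 into at most $K=3\cdot5^n$ classes, according to $\mathcal C_k$ and the residue of $k$ modulo 3. If $m>k$ are in the same class, then $\epsilon_m\le\epsilon_k/8$, so $x(t_m)\in Z_k$.

List the points $x(t_k)$ of one class in decreasing order of $k$. By (21), the polygon through them has length at most $S_N$. Use $r_k\le8D$ for the first point, and (22) with Proposition 4.3 for the others. The class then contributes at most $8\big(\eta S_N+C(n,\eta)D+D\big)$.

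Taking $\eta=1/(16K)$ and adding the three groups, we obtain

$$S_N\le10\sqrt{\epsilon_0}+10\sqrt c\,R+\tfrac12S_N+8K\big(C(n,\eta)+1\big)D .$$

Absorb $S_N/2$ into the left-hand side and let $N\to\infty$. Since $\epsilon_0\le E(0)-\min_{\mathcal X}f_r$, summing over the at most $5^n$ intervals proves (12). ∎

### F. Proof of Theorem 4.3

We use the parameters (13), for which $\theta'_s(s,\mu)=0$ when $s\ge3$. Let

$$\varphi(s)=\int_0^s\min\{\max\{r,0\},1\}\,dr .$$

This function is $C^1$, convex and nondecreasing. It vanishes for $s\le0$ and has slope $1$ for $s\ge1$. In all three constructions $x-\nabla_xF$ stays in the interior of $\mathcal X$, so (7) reads $\dot x=-\nabla_xF$.

**(i)** Set $\alpha_1=\mu_0$, and suppose $\alpha_k$ is chosen. For $0<\alpha<\alpha_k/4$, rounding a tent function gives a $C^1$ function $B\ge0$ supported in $[\alpha,\alpha_k]$, with $|B'|\le1$ and $B(m)\ge m/4$ on $[2\alpha,\alpha_k/2]$. The integral $\int_0^\infty B(\mu(t))\,dt$ is finite. It tends to infinity as $\alpha\downarrow0$, because $\mu$ is not integrable. Choose $\alpha_{k+1}=\alpha$ so that it is at least $1$, and scale $B$ down to a function $B_k$ for which it equals $1$.

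Let $\xi=\sum_k(-1)^kB_k$. Then $\xi$ is $C^1$ on $(0,1]$, with $|\xi'|\le1$ and $|\xi(m)|\le m$. So $\tilde l(x,m)=\xi(m)x$ is a smoothing function of $l=0$. The solution with $x_0=5$ satisfies $\dot x=-\xi(\mu(t))$. It moves from $5$ to $6$ and back infinitely often.

**(ii)** Let $I(\alpha)=\{t:16\alpha<\mu(t)\le32\alpha\}$. Then $\alpha|I(\alpha)|$ is unbounded as $\alpha\downarrow0$. Otherwise, summing over dyadic levels would give $|\{t:\mu(t)>m\}|=O(1/m)$, and $t\mu(t)$ would be bounded. We can therefore choose $\alpha_1\le\mu_0/32$ and $\alpha_{k+1}\le\alpha_k/32$ such that

$$\gamma_k\big(|I(\alpha_k)|-1\big)\ge2,\qquad\text{where }\gamma_k=2^{1-k}\alpha_k .$$

Let $z_k=5$ for odd $k$ and $z_k=6$ for even $k$. For $x=(w,z)$ define

$$l(w,z)=-2w+\sum_{k\ge1}2^{-k}\alpha_k\,\varphi(s_k),\qquad s_k=\frac w{\alpha_k}+(z-z_k)^2-2 .$$

Each term is convex, and the series and its gradient converge locally uniformly. So $l$ is convex and $C^1$. On $\mathcal X$ we have $-2\le\partial_wl\le-1$ and $|\partial_zl|\le1$.

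Take $\tilde l=l$ and $x_0=(1,5)$. For $0<w<2$ and $4<z<7$, the network is

$$\dot w=-\partial_wl-4\min\{w/\mu,1\},\qquad\dot z=-\sum_j\gamma_j\varphi'(s_j)(z-z_j).$$

Here $\dot w\ge0$ if $w\le\mu/4$, and $\dot w\le-2$ if $w\ge\mu$. Also $\dot z\ge0$ if $z\le5$, and $\dot z\le0$ if $z\ge6$. Hence $\mu/4\le w\le1$ and $5\le z\le6$ for all $t$.

Consider $I(\alpha_k)$ with its first unit of time removed. There $4\alpha_k\le w\le32\alpha_k$. The upper bound holds because $w$ decreases with speed at least $2$ whenever it exceeds $32\alpha_k$ during $I(\alpha_k)$. Thus $\varphi'(s_k)=1$, and $\varphi'(s_j)=0$ for $j<k$. Since $\sum_{j>k}\gamma_j\le\gamma_k/63$, we get

$$\frac d{dt}|z-z_k|\le-\gamma_k|z-z_k|+\gamma_k/63 .$$

At the end of $I(\alpha_k)$, therefore, $|z-z_k|\le\exp(-2)+1/63<1/4$. As $z_k$ alternates between $5$ and $6$, the solution does not converge.

**(iii)** For $|\xi|\le1$ let

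$$G(y,\xi)=\xi y+(1-\xi)\varphi(y-1)+(1+\xi)\varphi(-y-1).$$

This function is convex in $y$. Its derivative $G'_y$ equals $\xi$ for $|y|\le1$ and $\operatorname{sign}y$ for $|y|\ge2$. The functions $G-|y|$, $G-yG'_y$ and $G'_\xi$ are bounded. Consequently, if $\xi:(0,1]\to[-1,1]$ is $C^1$ and $m\xi'(m)$ is bounded, then

$$\tilde l(x,m)=m\,G\big((x-5)/m,\ \xi(m)\big)$$

is a smoothing function of $l(x)=|x-5|$. While $|x-5|\le\mu$, the network is $\dot x=-\xi(\mu(t))$.

A convex schedule has $\dot\mu<0$. Let $M_k=2^{-k}\mu_0$, and let $T_k$ be the time that $\mu$ spends in $[M_{k+1},M_k]$. The integral of $t^{-1/2}$ over an interval of length $T_k$ is at most $2\sqrt{T_k}$, so the hypothesis gives $\sum_k\sqrt{M_kT_k}=\infty$. The indices with $T_k<M_k$ contribute only a finite amount to this sum.

For each $k$ with $T_k\ge M_k$, put $N_k=\lceil\sqrt{T_k/M_k}\,\rceil\le2\sqrt{T_k/M_k}$. Divide $[M_{k+2},M_{k+1}]$ into $2N_k$ pieces of length $\delta_k=M_k/(8N_k)$. On a piece $[m_0,m_0+\delta_k]$ let

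$$B(m)=N_k^{-1}\sin^2\big(\pi(m-m_0)/\delta_k\big),$$

extended by zero. Then $0\le B\le1$ and $m|B'(m)|\le4\pi$. By convexity, $|\dot\mu|\le M_k/(2T_k)$ once $\mu\le M_{k+1}$. Hence

$$\int_0^\infty B(\mu(t))\,dt\ge\frac{2T_k}{M_k}\cdot\frac{\delta_k}{2N_k}=\frac{T_k}{8N_k^2}\ge\frac{M_k}{32}.$$

Scale each $B$ down so that this integral equals $M_k/32$. Let $\xi$ be the sum of all these functions, with alternating signs on consecutive pieces.

Take $x_0=5$. While $\mu\in[M_{k+2},M_{k+1}]$, the solution makes $N_k$ round trips from $5$ of amplitude $M_k/32$. Outside these periods it rests at $5$. So $|x-5|\le\mu$ always holds, and $x(t)\to5$. Its length is

$$\sum_{k:\,T_k\ge M_k}\frac{N_kM_k}{16}\ \ge\ \frac1{16}\sum_{k:\,T_k\ge M_k}\sqrt{M_kT_k}=\infty .\qquad∎$$

## References

[1] Q. Li, S. Qin, and W. Bian. Neural network for a class of sparse optimization in machine learning problems. EasyChair Preprint 5224, 2021.

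[2] Z. Wei, Q. Li, J. Wei, and W. Bian. Neural network for a class of sparse optimization with L₀-regularization. *Neural Netw.*, 151:211–221, 2022.

[3] W. Li and W. Bian. Projection neural network for a class of sparse regression problems with cardinality penalty. *Neurocomputing*, 431:188–200, 2021.

[4] W. Bian and X. Chen. A smoothing proximal gradient algorithm for nonsmooth convex regression with cardinality penalty. *SIAM J. Numer. Anal.*, 58(1):858–883, 2020.

[5] H. Attouch, A. Cabot, and M.-O. Czarnecki. Asymptotic behavior of nonautonomous monotone and subgradient evolution equations. arXiv:1601.00767, 2016.

[6] M. Toyoda, A. Nishioka, and M. Tanaka. Convergence rate analysis of continuous- and discrete-time smoothing gradient algorithms. arXiv:2312.04192, 2023.

[7] X. Qu and W. Bian. Fast inertial dynamic algorithm with smoothing method for nonsmooth convex optimization. arXiv:2112.09304, 2021.

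[8] M. Forti, P. Nistri, and M. Quincampoix. Convergence of neural networks for programming problems via a nonsmooth Łojasiewicz inequality. *IEEE Trans. Neural Netw.*, 17(6):1471–1486, 2006.

[9] P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata*, 38:211–227, 1991.

[10] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.*, 25:1211–1239, 2015.

[11] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.*, 362:3319–3363, 2010.

[12] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience, New York, 1948.

[13] G. David and S. Semmes. *Analysis of and on Uniformly Rectifiable Sets*. Amer. Math. Soc., Providence, 1993.

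[14] J. Bolte. Continuous gradient projection method in Hilbert spaces. *J. Optim. Theory Appl.*, 119(2):235–259, 2003.
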